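\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}

\begin{center}
{\LARGE\bf On Minimum Volume $L_p$ Depth and the Sample Size Needed for Classification beyond Elliptic Symmetry\par}
\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\large\bf Abstract}
\end{center}
We study classification in $\R^d$ when each class density is a non-increasing function of the distance from a centre, measured in an unknown norm that embeds isometrically in $L_p$. This family of contours is infinite dimensional unless $p$ is an even integer. We introduce an affine invariant depth that recovers these contours by minimizing a volume. Under moment conditions on the radial part, the resulting classifier, which selects $p$ from the data, has excess risk of order at most $(d^3/n)^{1/4}$. For log-concave classes, fixed $p\ne2$ and large $d$, this is the exact minimax order for $d^3\le n\le d^5$, and for all polynomial sample sizes $n\ge d^3$ if $p$ is not an even integer. When $p\le d$ grows with $d$, polynomially many observations suffice for log-concave classes if and only if $p=O(\log d)$. A second classifier tolerates heavy tails and contamination, at the cost of a factor $\sqrt{\log n}$ and a term proportional to the contamination level. The results concern sample size, not running time.

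\medskip\noindent
{\bf Short title}: Minimum volume $L_p$ depth classifiers

\section{Introduction}

A depth function ranks the points of $\R^d$ from the centre of a distribution outwards (see, e.g., Zuo and Serfling, 2000). When the depth contours are also the density contours, a $d$-dimensional density can be recovered from a univariate one. This fact lies behind the Bayes risk consistency of the depth based classifiers of Ghosh and Chaudhuri (2005) and Li, Cuesta-Albertos and Liu (2012) for elliptic classes. It is easily lost outside the elliptic model. For instance, half-space depth has the wrong contours for $l_p$-symmetric densities with $p\neq2$ (Dutta, Ghosh and Chaudhuri, 2011).

Dutta and Ghosh (2016) therefore fitted the contours to the data. They considered densities $\psi(|A(x-b)|_p)$, where $|\cdot|_p$ is the $l_p$ norm, $A$ is a square matrix and $p$ belongs to a finite set. They proved Bayes risk consistency, assuming that $\sqrt n$-consistent estimates of $A$ (up to scale) and $b$ are available. Their work raises a general question. {\it How rich can the family of contours be before depth based classification meets the curse of dimensionality, and how many observations does it need?}

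We answer this question for the family obtained by allowing $A$ to have arbitrarily many rows, even a continuum. For $d\ge2$ and $1\le p<\infty$, let $\cN_p$ be the set of norms on $\R^d$ of the form
$$N(x)=\Bigl(\int|\ip ux|^p\,\nu(du)\Bigr)^{1/p},$$
where $\nu$ is a finite measure on the unit sphere. These are the norms of the $d$-dimensional subspaces of $L_p$. We consider densities
\begin{equation}\label{model}
f(x)=\psi(N(x-b)),
\end{equation}
with $b$, $N$, $p$ and $\psi$ all unknown. The class $\cN_2$ gives the elliptic model. The class $\cN_1$ contains $\cN_p$ for every $p\le2$, and in the plane it contains every norm. Unless $p$ is an even integer, $\cN_p$ is infinite dimensional (see, e.g., Koldobsky, 2005, for these facts). Every norm is approximated by $\cN_p$ as $p\to\infty$.

We construct a depth with the correct contours throughout this model, provided the $p$-th moment is finite. For log-concave classes and $p\le d$, the associated classifier has excess risk at most $C\,30^p(d^3/n)^{1/4}$. We then show that no classifier does essentially better in high dimension. For each fixed $p\ne2$, a small excess risk requires order $d^3$ observations, and an exponential dependence on $p$ is unavoidable (see Corollary 1). So the curse of dimensionality is governed by $p$, and the number of rows of $A$ plays no part in it.

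The closest earlier results that we know are due to Xu and Samworth (2019), who estimated log-concave densities with homothetic contours. Up to logarithmic factors, their worst case squared Hellinger bounds are $(d^3/n)^{1/2}$ when the contour is known up to a positive definite transformation, and $n^{-1/(d+1)}$ when it is an unknown convex body. The first gives the $L_1$ bound $(d^3/n)^{1/4}$, which we obtain here without knowing the shape in $\cN_p$. Goyal and Rademacher (2009) proved that general convex bodies cannot be learned from polynomially many uniform points. Positive results are known for linear images of particular bodies (Frieze, Jerrum and Kannan, 1996; Anderson, Goyal and Rademacher, 2013).

Dimension-free exponents for mixtures of ridge functions are familiar from Barron (1993) and Bach (2017). Klusowski and Barron (2017) gave lower bounds for such mixtures in regression. Domingo-Enrich, Bietti, Vanden-Eijnden and Bruna (2021) obtained Kullback--Leibler bounds of order $n^{-1/2}$ for log-densities of this type, on a compact domain and with a prescribed bound on the mixing measure. We need neither restriction, and we determine the dependence on $d$.

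Throughout, $|\cdot|$ is the Euclidean norm of a vector or the volume of a set, and $K_N$ is the unit ball of $N$. We write $\|Z\|_q=(E|Z|^q)^{1/q}$ for a random variable, and $\|f-g\|_1=\int|f-g|$ for densities. If $X$ has density (\ref{model}), then $R=N(X-b)$ is its radial part. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

\section{Minimum Volume L$_p$ Depth and its Estimation}

\subsection{Definition of the depth}

Let $Y$ have a distribution $Q$ with mean $\mu$ and finite $p$-th moment, not concentrated on a hyperplane. For a norm $M$, put
$$\Phi_{p,Q}(M)=\log|K_M|+d\log\|M(Y-\mu)\|_p .$$
This quantity is unchanged when $M$ is multiplied by a constant. Let $N_{p,Q}$ be its minimizer over $\cN_p$, scaled so that $\|N_{p,Q}(Y-\mu)\|_p=1$. The {\it minimum volume L$_p$ depth} is
$$\delta_p(x,Q)=[1+N_{p,Q}(x-\mu)]^{-1}.$$
Thus the outlyingness of $x$ is an $L_p$ average of the standardized projections $|\ip u{x-\mu}|/\|\ip u{Y-\mu}\|_p$, with weights that make the central regions as small as possible. No square root of a scatter matrix has to be chosen. Leong, O'Reilly, Soh and Chandrasekaran (2022) studied the same criterion over star bodies, in order to select regularizers.

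\head{Theorem 1:} {\it Let $Q$ be as above.

(i) $N_{p,Q}$ exists and is unique, and $\delta_p$ is affine invariant. For $p=2$, $\sqrt d\,N_{2,Q}(x-\mu)$ is the Mahalanobis distance.

(ii) If $Q$ has density (\ref{model}) with $N\in\cN_p$, then $N_{p,Q}=N/\|R\|_p$. So the density is a function of the depth.

(iii) For every integer $m\ge C4^pd^2$, there is an $m\times d$ matrix $A$ of rank $d$ such that $M(x)=|Ax|_p$ satisfies $\Phi_{p,Q}(M)\le\Phi_{p,Q}(N_{p,Q})+C4^pd^2/m$.}

\medskip
In particular, given a finite mean, the single depth $\delta_1$ has the correct contours for all affine images of $l_p$-symmetric densities with $1\le p\le2$, and for all bivariate densities (\ref{model}). Part (iii) is proved by adding one direction at a time, as in the algorithm of Khachiyan (1996) for ellipsoids. It uses order $d^2$ rows for every fixed $p$. For comparison, the uniform approximations of Bourgain, Lindenstrauss and Milman (1989) use about $d^{p/2}$ rows when $p>2$.

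\subsection{Estimation of the contours}

Let $\hat N_p=N_{p,P_n}$, where $P_n$ is the empirical distribution of $n>d$ independent observations. We compare two norms by $\rho(M,N)$, the volume of the symmetric difference of $K_M$ and $K_N$ after both are dilated to volume one. For an arbitrary norm $N$, let $Q_N$ be the uniform distribution on $K_N$ and put
$$D_p(N)=\min_{M\in\cN_p}\Phi_{p,Q_N}(M)-\Phi_{p,Q_N}(N).$$
By Lemma 1 in the Appendix, $D_p(N)$ vanishes for $N\in\cN_p$, and tends to zero as $p\to\infty$ for every $N$.

\head{Theorem 2:} {\it Let the observations have density (\ref{model}), with any norm $N$ and any $\psi$ such that $\|R\|_{3p}\le\Lambda\|R\|_1<\infty$. Then}
$$E\rho^2(\hat N_p,N)\le2D_p(N)+C(3\Lambda)^p\sqrt{d^3/n}.$$

For a uniform distribution we may take $\Lambda=3/2$. Hence, for fixed $p$, the unit ball of any $d$-dimensional subspace of $L_p$ can be learned to a fixed accuracy from $O(d^3)$ random points.

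\section{Classification with Minimum Volume L$_p$ Depth}

Suppose there are $J$ classes with densities $f_j$ and known priors $\pi_j$. We have $3n_j$ independent observations from the $j$-th class, where $n_j>d$. Write $\Delta({\sf d})$ for the misclassification probability of a classifier ${\sf d}$, averaged over the training sample, and $\Delta_B$ for the Bayes risk.

Each class is treated separately, so we drop the index $j$ and split its sample into three parts of size $n$. The first part produces a finite list of pairs $(M,b')$, each defining a depth $[1+M(x-b')]^{-1}$. For each pair, we divide $\R^d$ into the shells
$$S_k=\{x: kh\le d\log M(x-b')<(k+1)h\},\qquad k\in\mathbb Z,\quad h=n^{-1/3},$$
with the point $b'$ added to $S_0$. The second part gives a histogram, whose value on $S_k$ is the proportion of observations in $S_k$ divided by $|S_k|$.

The third part selects one of these histograms $g_1,\dots,g_H$ by the method of Yatracos (1985). With $P_n$ its empirical distribution, $\hat f$ is the first $g_i$ that minimizes $\max_B|\int_Bg_i-P_n(B)|$, where $B$ ranges over the sets $\{g_k>g_l\}$. If the list is empty, put $\hat f=0$. Finally, $x$ is assigned to the first class that maximizes $\pi_j\hat f_j(x)$. This rule depends on $x$ only through its $J$ selected depths. It is affine invariant for both of the lists below.

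\subsection{The adaptive classifier}

Let $\cP_n=\{1+k/n:k=0,1,\dots,n^2\}$. The classifier ${\sf d}_1$ uses the list $(\hat N_q,\bar X)$, $q\in\cP_n$, computed from the first part. Consider the following conditions on a density (\ref{model}).

\medskip\noindent
(C1) $\psi$ is non-increasing and $N\in\cN_p$.

\noindent
(C2) $\|R\|_{4p}\,E(1/R)\le\Lambda$.

\head{Theorem 3:} {\it (i) If each $f_j$ satisfies (C1) and (C2) with some $p_j$ and $\Lambda_j$, then
$$\Delta({\sf d}_1)-\Delta_B\le C\sum_{j=1}^J\pi_j(3\Lambda_j)^{p_j}\,(d^3/n_j)^{1/4}.$$
(ii) Let each $f_j$ be of the form (\ref{model}) with an arbitrary norm, a bounded non-increasing $\psi$ and finite moments of all orders. Then $\Delta({\sf d}_1)\to\Delta_B$ as $\min_jn_j\to\infty$.}

\medskip
Every log-concave density (\ref{model}) has non-increasing $\psi$ and satisfies (C2) with $\Lambda=(d+4p)/(d-1)$ (see Lemma 1). This is at most $10$ when $p\le d$.

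\subsection{The robust classifier}

Since ${\sf d}_1$ uses sample moments, it is sensitive to outliers. Theorem 1(iii) allows us to replace the moments by a finite search over matrices with $m=\lceil\sqrt{nd}\,\rceil$ rows. To keep affine invariance, we use data based coordinates as in Chakraborty and Chaudhuri (1996).

For each ordered set of $d+1$ affinely independent observations in the first part, let $y(\cdot)$ be the affine map sending them to $0,e_1,\dots,e_d$. The classifier ${\sf d}_2$ uses all pairs of the form
$$M(x-b')=|A(y(x)-z)|_q .$$
Here $q\in\cP_n$, $A$ is an $m\times d$ matrix of rank $d$, and the entries of $A$ and $z$ are integer multiples of $n^{-4}$ in $[-n,n]$. We replace (C2) by the following condition, which allows polynomial tails of any index.

\medskip\noindent
(C3) ${\rm median}(R)\,E(1/R)\le\Lambda$ and ${\rm Var}(\log R)\le\Lambda$, where $\Lambda\ge1$.

\head{Theorem 4:} {\it Let each $f_j$ satisfy (C1) and (C3) with some $p_j$ and $\Lambda_j$. Suppose that the $j$-th training sample is drawn from a distribution within total variation distance $\varepsilon_j$ of $f_j$, and that the risks are computed under the $f_j$. Then}
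$$\Delta({\sf d}_2)-\Delta_B\le C\sum_{j=1}^J\pi_j\Bigl\{\varepsilon_j+\bigl(2^{p_j}+\Lambda_j+\sqrt{\log n_j}\bigr)(d^3/n_j)^{1/4}\Bigr\}.$$

Neither classifier uses the values of $p_j$, $\Lambda_j$ or $\varepsilon_j$.

\section{Comparison with the Best Possible Classifier}

Consider two classes with equal priors and $n$ observations from each. Define
$$\cR_n(d,p)=\inf_{\sf d}\ \sup_{f_1,f_2}\ \{\Delta({\sf d})-\Delta_B\}.$$
The infimum is over all classifiers, and the supremum is over log-concave densities (\ref{model}) with norms in $\cN_p$.

\head{Theorem 5:} {\it (i) Let $p\ge1$ and let $T\ge2$ be an even integer. If $p$ is an even integer, assume $T\le p$. There are $c,d_0>0$, depending only on $p$ and $T$, such that for all $d\ge d_0$ and $n\ge1$,
$$\cR_n(d,p)\ge c\min\bigl\{1,\ (d^3/n)^{1/4},\ (d^T/n)^{1/2}\bigr\}.$$

(ii) Let $p\ne2$. There are $c,d_0>0$, depending only on $p$, such that if $d\ge d_0$, any estimator $\hat N$ based on $n\le cd^3$ uniform points from $K_N$ satisfies $\sup_{N\in\cN_p}E\rho(\hat N,N)\ge c$.

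(iii) There are absolute constants $c,p_0>0$ such that $\cR_n(d,p)\ge c$ whenever $p_0\le p\le d$ and $n\le e^{cp}$.}

\medskip
Theorem 3 gives $\cR_n(d,p)\le C\,30^p(d^3/n)^{1/4}$ for $p\le d$. The middle term in (i) is the smallest when $d^3\le n\le d^{2T-3}$, and $T=4$ is allowed for every $p\ne2$. Together with (iii), this gives our main conclusion.

\head{Corollary 1:} {\it (i) Fix $p\ne2$. For all large $d$ and all $d^3\le n\le d^5$,
$$c\,(d^3/n)^{1/4}\le\cR_n(d,p)\le C\,(d^3/n)^{1/4},$$
with constants depending only on $p$. If $p$ is not an even integer, the same holds for $d^3\le n\le d^a$ for any fixed $a$, with constants depending also on $a$.

(ii) Let $1\le p(d)\le d$. There is a polynomially bounded sequence $n(d)$ with $\cR_{n(d)}(d,p(d))\to0$ as $d\to\infty$ if and only if $p(d)=O(\log d)$.}

\medskip
We do not claim that the rate is sharp when $d$ is fixed and $n\to\infty$, or on the smaller model with a square matrix $A$. The bases of the two exponential bounds in $p$ do not match. We also do not know whether the rate can be attained in time polynomial in $d$.

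\section*{Appendix: Proofs and Mathematical Details}

We use the following known results.

\medskip\noindent
(F1) If a real random variable $Z$ has a symmetric log-concave density, then $\|Z\|_q\le(q/r)\|Z\|_r$ for $q\ge r\ge1$. If $\psi$ is log-concave and integrable on $(0,\infty)$, then $t\mapsto\int_0^\infty r^{t-1}\psi(r)dr/\Gamma(t)$ is log-concave for $t\ge1$ (Barlow, Marshall and Proschan, 1963; Borell, 1973).

\medskip\noindent
(F2) For a suitably measurable class of sets $B$ with VC dimension at most $V$ and $P(B)\le\sigma^2\le1$,
$$E\sup_B|P_n(B)-P(B)|\le C\bigl(\sigma\sqrt{V\ell/n}+V\ell/n\bigr),\qquad \ell=\log(e/\sigma)$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). We apply it to slabs and their complements, for which $V\le Cd$.

\medskip\noindent
(F3) For any density $f$, the selection rule of Section 3 satisfies
$$\|\hat f-f\|_1\le3\min_i\|g_i-f\|_1+4\max_B\Bigl|P_n(B)-\int_Bf\Bigr|$$
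(Devroye and Lugosi, 2001, Theorem 6.3).

\medskip\noindent
(F4) If $s$ is a vector of independent uniform signs, then for any matrix $B$ and vector $y$,
$$P(|Bs-y|<\|B\|_F/2)\le2\exp(-c\|B\|_F^2/\|B\|_{op}^2),$$
where the matrix norms are the Frobenius and operator norms (Rudelson and Vershynin, 2013, Corollary 2.4).

\medskip
Let $X\sim P$ have density (\ref{model}), and put $\Theta=(X-b)/R$. By polar integration, $R$ and $\Theta$ are independent, the law of $\Theta$ depends only on $N$, and $EM(\Theta)^{-d}=|K_M|/|K_N|$ for every norm $M$. Define
$$D_p(M,N)=\log(|K_M|/|K_N|)+d\log\|M(\Theta)\|_p .$$
By independence,
\begin{equation}\label{gap}
\Phi_{p,P}(M)-\Phi_{p,P}(N)=D_p(M,N)\quad\mbox{whenever }\|R\|_p<\infty .
\end{equation}
In particular, $D_p(N)=\inf_{M\in\cN_p}D_p(M,N)$. We write $N^*(u)=\max_{x\in K_N}\ip ux$. Part (ii) below is a quantitative form of the dual mixed volume inequality of Lutwak (1975).

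\head{Lemma 1}: (i) $\|\ip u\Theta\|_q\le(q/r)\|\ip u\Theta\|_r$ for $q\ge r\ge1$.

(ii) $\rho^2(M,N)\le2D_p(M,N)$ for all norms $M$ and $N$.

(iii) If $N\in\cN_p$ and $q\ge p$, then $D_q(N)\le d\log(q/p)$. For every norm, $D_q(N)\to0$ as $q\to\infty$.

(iv) If $U$ is uniform on $K_N$ and $u\ne0$, the density of $\ip uU$ is at most $d/(2N^*(u))$.

(v) If $f$ is log-concave, then $\psi$ is non-increasing and $\|R\|_{4p}E(1/R)\le(d+4p)/(d-1)$.

\head{Proof of Lemma 1}: (i) Take $\psi(r)\propto e^{-r}$. Apply (F1) to the symmetric log-concave variable $R\ip u\Theta$, and use $\|R\|_q\ge\|R\|_r$.

(ii) Scale $M$ so that $|K_M|=|K_N|$, and let $W=M(\Theta)^{-d}$. Then $EW=1$, and polar integration gives $\rho(M,N)=E|W-1|$. By the inequalities of Pinsker and Jensen, $\rho^2/2\le-E\log W\le d\log\|M(\Theta)\|_p$.

(iii) After rescaling the directions, $N^p=\int|\ip u\cdot|^pd\nu$ with $\|\ip u\Theta\|_p=1$ on the support of $\nu$. Since $N(\Theta)=1$, $\nu$ is a probability measure. Put $M^q=\int|\ip u\cdot|^qd\nu$. Then $M\ge N$, so $|K_M|\le|K_N|$, and $\|M(\Theta)\|_q\le q/p$ by (i).

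For an arbitrary $N$ and $\eta>0$, choose finitely many $u_i$ with $\max_i|\ip{u_i}x|\le N(x)\le e^\eta\max_i|\ip{u_i}x|$. Taking $M^q=\sum_i|\ip{u_i}\cdot|^q$ gives $\limsup_qD_q(N)\le d\eta$. Also $D_q(N)\ge0$ by (ii).

(iv) The density $g$ is even, and $g^{1/(d-1)}$ is concave on $[-N^*(u),N^*(u)]$ by Brunn's theorem. So $g\le g(0)$ and $g(t)\ge g(0)(1-|t|/N^*(u))^{d-1}$ on this interval. Integration gives $1\ge2g(0)N^*(u)/d$.

(v) The restriction of $f$ to a line through $b$ is symmetric and log-concave, so $\psi$ is log-concave and non-increasing. Let $G$ be a gamma variable with shape $d$. By (F1), $s\mapsto\log(ER^s/EG^s)$ is concave on $[-1,\infty)$, and it vanishes at $0$. Comparing its slopes on $[-1,0]$ and $[0,4p]$ gives $\|R\|_{4p}E(1/R)\le\|G\|_{4p}E(1/G)\le(d+4p)/(d-1)$. \done

\head{Proof of Theorem 1}: Take $\mu=0$, and let $\mathcal U$ be the compact set $\{u:\|\ip uY\|_p=1\}$. Call $M\in\cN_p$ normalized if $\|M(Y)\|_p=1$. Equivalently, $M^p=\int|\ip u\cdot|^pd\nu$ for a probability measure $\nu$ on $\mathcal U$. For such norms, $\Phi_{p,Q}(M)=\log|K_M|$.

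(i) We have $\int e^{-M^p}dx=\Gamma(1+d/p)|K_M|$, and this is infinite if $\nu$ defines a seminorm that is not a norm. By Fatou's lemma, the integral is lower semicontinuous on the weakly compact set of probability measures on $\mathcal U$. It is also strictly convex in the function $M^p$ where it is finite. So a minimizing norm exists and is unique. An affine change of variables maps $\cN_p$ onto itself and adds a constant to $\Phi$, which proves invariance.

For $p=2$, we maximize $\det G$ over positive definite $G$ with ${\rm tr}(G\Sigma)=1$, where $\Sigma$ is the covariance matrix. The solution is $G=\Sigma^{-1}/d$.

(ii) This follows from (\ref{gap}) and Lemma 1(ii).

(iii) Write $N_0=N_{p,Q}$ and $k=d/p$. For normalized $M$, put $\chi(M)=\log(|K_M|/|K_{N_0}|)\ge0$. Let $Z$ have density proportional to $e^{-kM^p}$, so that $EM(Z)^p=1$. Applying (\ref{gap}) and Lemma 1(ii) to the law of $Z$ gives $EN_0(Z)^p\ge e^{\chi(M)/k}$. Since $N_0^p$ is an average over $\mathcal U$, some $u\in\mathcal U$ satisfies
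$$\kappa:=E|\ip uZ|^p\ge e^{\chi(M)/d}.$$
For $s\ge0$, the norm defined by $M_+^p=(M^p+s|\ip u\cdot|^p)/(1+s)$ is normalized, and
$$|K_{M_+}|/|K_M|=(1+s)^k\,E\exp(-sk|\ip uZ|^p).$$
By (F1), $E|\ip uZ|^{2p}\le4^p\kappa^2$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get
$$\chi(M_+)-\chi(M)\le-sk(\kappa-1)+4^ps^2k^2\kappa^2/2 .$$
The minimum of the right side over $s$ is $-4^{-p}(1-1/\kappa)^2/2$. So one extra direction reduces $\chi$ by at least $\gamma\min(1,\chi/d)^2$, where $\gamma=4^{-p}/8$.

To start, choose $u_1,\dots,u_d\in\mathcal U$ with the largest absolute determinant, and let $M^p=d^{-1}\sum_i|\ip{u_i}\cdot|^p$. By Cramer's rule, every $u\in\mathcal U$ has coordinates in $[-1,1]$ in this basis. Hence $N_0\le dM$ and $\chi(M)\le d\log d$. After $j_0=\lceil d\log d/\gamma\rceil$ steps we have $\chi\le d$. Each further step increases $1/\chi$ by at least $\gamma/d^2$, unless $\chi$ is already zero. If $m\ge2(d+j_0)$, we therefore reach $\chi\le2d^2/(\gamma m)$ with at most $m$ directions. \done

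\head{Proof of Theorem 2}: Take $b=0$, and put $\lambda=(3\Lambda)^p$ and $Z_u(x)=|\ip ux|^p/E|\ip uX|^p$ for $u\ne0$. Lemma 1(i) gives $\|Z_u(X)\|_3\le\lambda$. As in Koltchinskii and Mendelson (2015), only lower deviations have to be controlled uniformly. Let
$$\eta_1=\sup_u\Bigl(1-\int Z_u\,dP_n\Bigr)_+\le\int_0^\infty\sup_u\{P(Z_u>t)-P_n(Z_u>t)\}_+\,dt.$$
Both $P(Z_u>t)$ and the integrand are at most $\sigma_t^2=\min\{1,(\lambda/t)^3\}$. Combine this with (F2), using $\min(\sigma^2,x+y)\le x+\sigma\sqrt y$. The expected integrand is then at most $C\sigma_t\sqrt{d\log(e/\sigma_t)/n}$. Integration gives $E\eta_1\le C\lambda\sqrt{d/n}$.

Next let $\eta_2=\sup_u|\ip u{\bar X}|/E|\ip uX|$. By Lemma 1(i), $\|\ip uX\|_2\le2\Lambda E|\ip uX|$. So $\eta_2\le2\Lambda|\Sigma^{-1/2}\bar X|$, where $\Sigma$ is the covariance matrix of $X$. Since a norm is a maximum of linear functions,
\begin{equation}\label{mean}
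M(\bar X)\le\eta_2\,EM(X)\ \mbox{ for every norm }M,\qquad E\eta_2\le2\Lambda\sqrt{d/n}.
\end{equation}
Finally, fix $M_0\in\cN_p$ with $D_p(M_0,N)=D_p(N)$, and let $\eta_3=|\int M_0^pdP_n/EM_0(X)^p-1|$. The function $M_0^p/EM_0(X)^p$ is an average of the $Z_u$, so $E\eta_3\le\lambda/\sqrt n$.

Write $\|M\|_n=\{n^{-1}\sum_iM(X_i-\bar X)^p\}^{1/p}$. Averaging over directions and using Minkowski's inequality, we obtain, simultaneously for all $M\in\cN_p$,
$$\|M\|_n\ge(1-\eta_1-\eta_2)\|M(X)\|_p,\qquad\|M_0\|_n\le(1+\eta_2+\eta_3)\|M_0(X)\|_p .$$
Put $\eta=\eta_1+2\eta_2+\eta_3$. If $\eta\le1/2$, then $\Phi_{p,P_n}(\hat N_p)\le\Phi_{p,P_n}(M_0)$ and (\ref{gap}) give
$$D_p(\hat N_p,N)\le D_p(N)+d\log\frac{1+\eta_2+\eta_3}{1-\eta_1-\eta_2}\le D_p(N)+2d\eta .$$
By Lemma 1(ii), $\rho^2(\hat N_p,N)\le2D_p(N)+4d\eta$. This also holds when $\eta>1/2$, because $\rho\le2$. Taking expectations completes the proof. \done

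\head{Lemma 2}: Let $f$ be of the form (\ref{model}) with non-increasing $\psi$, and let $L^2={\rm Var}(\log R)$ and $E(1/R)$ be finite. Suppose that the second and third parts of the sample come from a distribution within total variation distance $\varepsilon$ of $f$. For any fixed list of $H$ pairs and any pair $(M,b')$ in it,
\begin{align*}
E\|\hat f-f\|_1\le C\Bigl[&\rho(M,N)+\min\{1,\,dN(b'-b)E(1/R)\}\\
&+\sqrt{1+dL}\;n^{-1/3}+\sqrt{\log(2H)/n}+\varepsilon\Bigr].
\end{align*}

\head{Proof of Lemma 2}: Since $\psi$ is non-increasing, $f$ is the density of $b+SU$, where $U$ is uniform on $K_N$ and $S>0$ is independent of $U$. Here $R=SN(U)\le S$. Let $M'$ be the multiple of $M$ with $|K_{M'}|=|K_N|$. The density $g(x)=\psi(M'(x-b'))$ is the corresponding mixture of uniform densities on $b'+SK_{M'}$.

If $s>N(b'-b)$, the intersection of $b+sK_N$ and $b'+sK_N$ contains $b+(s-N(b'-b))K_N$. So moving the centre and then changing the shape gives
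$$\|f-g\|_1\le2E\min\{1,\,dN(b'-b)/S\}+\rho(M,N).$$

Suppose first that the histogram for $(M,b')$ is computed from observations with density $g$. Averaging the uniform density on $b'+sK_{M'}$ over shells changes it on only one shell, whose mass is at most $1-e^{-h}\le h$. So the $L_1$ bias is at most $2h$. The shell index $I$ of an observation has standard deviation at most $\ell=1+dL/h$. The Cauchy--Schwarz inequality with weights $1+(k-EI)^2/\ell^2$ gives $\sum_k\sqrt{P(I=k)}\le C\sqrt\ell$. Hence the expected $L_1$ distance from $g$ is at most
$$2h+C\sqrt{\ell/n}\le C\sqrt{1+dL}\,n^{-1/3}.$$

Changing one observation changes the histogram by at most $2/n$ in $L_1$. By coupling, using the actual observations therefore adds at most $2\varepsilon+\|f-g\|_1$. Finally, apply (F3). By Hoeffding's inequality, the maximum in (F3) has expectation at most $\varepsilon+C\sqrt{\log(2H)/n}$. \done

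\head{Proof of Theorem 3}: At each $x$, the loss from maximizing $\pi_j\hat f_j$ in place of $\pi_jf_j$ is at most $\sum_j\pi_j|\hat f_j-f_j|$. Hence
\begin{equation}\label{plug}
\Delta({\sf d})-\Delta_B\le\sum_j\pi_jE\|\hat f_j-f_j\|_1,
\end{equation}
and it suffices to treat one class. Write $r_n=(d^3/n)^{1/4}$.

(i) Note that $\Lambda\ge1$. We may assume $(3\Lambda)^pr_n\le1$, so $n\ge\max(3,p)$. Choose $q\in\cP_n\cap[p,p+1/n]$. Then $3q\le4p$, and (C2) gives $\|R\|_{3q}\le\Lambda ER$. Theorem 2 and Lemma 1(iii) yield $E\rho(\hat N_q,N)\le C(3\Lambda)^pr_n$.

By (\ref{mean}) and (C2), the location term in Lemma 2 has expectation at most $\min(1,2\Lambda^2r_n^2)\le2\Lambda r_n$. Since $\log^2t\le t+1/t-2$, we have $L^2\le E\log^2(R/ER)\le\Lambda$. Now apply Lemma 2 conditionally on the first part, with $H=n^2+1$ and $\varepsilon=0$.

(ii) Boundedness of $\psi$ and $d\ge2$ imply $E(1/R)<\infty$. So (C2) holds for every exponent, with some finite $\Lambda$. Every integer $q\ge1$ belongs to $\cP_n$ for large $n$. The same argument gives $\limsup_nE\|\hat f-f\|_1\le C\sqrt{D_q(N)}$. Let $q\to\infty$ and use Lemma 1(iii). \done

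\head{Proof of Theorem 4}: By (\ref{plug}), we again treat one class. We may assume $\varepsilon\le1/16$ and $(2^p+\Lambda)r_n\le c$ for a small $c$. Scale $N$ so that $R$ has median $1$. Then $P(b+K_N)=1/2$ and $E(1/R)\le\Lambda$, where $P$ has density $f$.

By (F2) and Markov's inequality, outside an event of probability $C\sqrt{d/n}$, the empirical distribution of the first part is within $1/8$ of $P$ on $b+K_N$ and on all closed slabs. The exceptional event contributes at most $Cr_n$ to the error, and we work outside it.

Any slab containing all the observations that lie in $b+K_N$ has $P$-probability at least $1/4$. So these observations do not lie in a hyperplane. Choose $d+1$ of them spanning a simplex of the largest volume, and use the corresponding coordinates $y$. By maximality, all observations in $b+K_N$ satisfy $|y|_\infty\le1$. Lemma 1(iv) and the representation $b+SU$ then give
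$$1/4\le P(|y_i|\le1)\le d\Lambda/N^*(e_i).$$
Since $0,e_1,\dots,e_d\in b+K_N$, we conclude that
\begin{equation}\label{frame}
|y|_\infty\le4d\Lambda N(y)\ \mbox{ for all }y,\qquad N(e_i)\le2,\qquad|b|_\infty\le4d\Lambda\le n.
\end{equation}

Choose $q\in\cP_n\cap[p,p+1/n]$. Apply Theorem 1(iii) to $Q_N$ with exponent $q$, which is allowed because $d^2/m\le r_n^2$. By (\ref{gap}) and Lemma 1(ii)--(iii), we obtain $M(y)=|Ay|_q$ with $\rho(M,N)\le C2^pr_n\le1$.

Scale $A$ so that $|K_M|=|K_N|$. The slab $|\ip uy|\le N^*(u)$ contains $K_N$, and hence at least half of $K_M$. So $M^*(u)\le2dN^*(u)$ by Lemma 1(iv). Exchanging the two norms, we get $N/(2d)\le M\le2dN$. In particular, the entries of $A$ are at most $\max_iM(e_i)\le4d\le n$ in absolute value.

Round the entries of $A$ and $b$ to the grid, obtaining $M'$ and $b'$. By (\ref{frame}), and since $m,\Lambda,d^3\le n$,
$$|M'(y)-M(y)|\le mdn^{-4}|y|_\infty\le8M(y)/n,\qquad N(b'-b)\le2dn^{-4}.$$
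So $(M',b')$ is in the list, and $\rho(M',M)\le Cd/n$. The length of the list satisfies $\log(2H)\le Cmd\log n$, and $md/n\le2r_n^2$. Lemma 2 now gives the result. \done

\head{Proof of Theorem 5(i) and (ii)}: In this proof, constants may depend on $p$ and $T$, and $d$ is large. Let $\sigma$ be the uniform probability measure on the unit sphere. Norms of functions on the sphere refer to $\sigma$. Fix an integer $1\le m\le d^{T-1}$. For unit vectors $u_1,\dots,u_m$, put
$$\phi(u,\theta)=\frac{|\ip u\theta|^p}{\int|\ip u{\theta'}|^p\,d\sigma(\theta')},\qquad\xi(\theta)=\frac1{\sqrt m}\sum_{j=1}^m\{\phi(u_j,\theta)-1\}.$$
Then $\int\xi\,d\sigma=0$ and $\xi\ge-\sqrt m$. Write $\xi_-=\max(-\xi,0)$.

\medskip\noindent
{\it Step 1. There are $H\ge e^{cmd}$ functions of this form such that}
\begin{equation}\label{pack}
\int\xi^4e^{4\xi_-}d\sigma\le C_1,\qquad\|\xi-\xi'\|_2\ge c\ \mbox{ for distinct members}.
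\end{equation}
Draw the $u_j$ independently from $\sigma$. For fixed $\theta$, Lemma 1(i) gives $E\phi^8\le C$, and hence $E\xi^8\le C$. Since $\phi\ge0$, we also have $Ee^{-8\xi}\le\exp(32E\phi^2)$. So the integral in (\ref{pack}) has expectation at most $C$.

Write $u_j=(a_j,w_j)\in\R^{\lceil d/2\rceil}\times\R^{\lfloor d/2\rfloor}$. For an array of signs $s=(s_{ji})$, let $u_j^s$ be obtained by replacing each $w_{ji}$ by $s_{ji}w_{ji}$, and let $\xi_s$ be the corresponding function. Define a linear map $B$ by
$$Bs=\sum_{j,i}s_{ji}\,w_{ji}\,a_j^{\otimes(T-1)}\otimes e_i .$$
This is one block of the tensor $\sum_j(u_j^s)^{\otimes T}$.

Let $Z$ be a standard normal vector, and let $\alpha_k$ be the coefficients of $|t|^p$ in the orthonormal Hermite basis. For unit vectors, $E|\ip uZ|^p|\ip{u'}Z|^p=\sum_k\alpha_k^2\ip u{u'}^k$. By the assumption on $T$,
$$\alpha_T=E|Z_1|^p\;p(p-2)\cdots(p-T+2)/\sqrt{T!}\ne0.$$
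For $F(x)=\sum_j(|\ip{u_j^s}x|^p-|\ip{u_j^{s'}}x|^p)$, it follows that
$$EF(Z)^2=\sum_k\alpha_k^2\Bigl|\sum_j\{(u_j^s)^{\otimes k}-(u_j^{s'})^{\otimes k}\}\Bigr|^2\ge\alpha_T^2|Bs-Bs'|^2 .$$
Passing to polar coordinates, we get
\begin{equation}\label{lin}
\|\xi_s-\xi_{s'}\|_2^2=\frac{(E|Z|^p)^2}{E|Z|^{2p}}\,\frac{EF(Z)^2}{m\,(E|Z_1|^p)^2}\ge\frac cm|Bs-Bs'|^2 .
\end{equation}

Now $\|B\|_F^2=\sum_j|a_j|^{2T-2}|w_j|^2$ lies in $[0,m]$ and has mean at least $c_0m$. So it is at least $c_0m/2$ with probability at least $c_0/2$. Also,
$$E\|B^\top B\|_F^2=\sum_{j,l}E\Bigl[\ip{a_j}{a_l}^{2T-2}\sum_iw_{ji}^2w_{li}^2\Bigr]\le\frac{3m}d+\frac{Cm^2}{d^T}\le\frac{Cm}d .$$
For $j=l$ we used $Ew_{ji}^4\le3/d^2$. For $j\ne l$ we used the fact that the directions of $a_j$ and $a_l$ are uniform, and independent of each other and of $(w_j,w_l)$.

Each $\xi_s$ has the same law as $\xi$. By Markov's inequality with large enough constants, we can therefore fix the $u_j$ so that $\|B\|_F^2\ge cm$, $\|B^\top B\|_F^2\le Cm/d$, and at least half of the arrays $s$ satisfy the first condition in (\ref{pack}).

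Let $\Pi$ be the orthogonal projection that removes the singular values of $B$ whose squares exceed $2\|B^\top B\|_F^2/\|B\|_F^2$. Then $\|\Pi B\|_F^2\ge\|B\|_F^2/2$ and $\|\Pi B\|_{op}^2\le C/d$. By (F4) applied to $\Pi B$, a ball of radius $c\sqrt m$ contains $Bs$ for at most a fraction $2e^{-cmd}$ of the arrays. Among the arrays satisfying the first condition, take a maximal subset whose images under $B$ are $c\sqrt m$-separated. It has at least $e^{cmd}/4$ members. With (\ref{lin}), this proves the claim for large $d$.

\medskip\noindent
{\it Step 2. The densities.} Let $t>0$ be at most a small constant, and assume
\begin{equation}\label{amp}
tp\sqrt m/d\le1/2 .
\end{equation}
For each $\xi$ from Step 1, define $N(x)^p=|x|^p\{1+(tp/d)\,\xi(x/|x|)\}$. By (\ref{amp}), this is a positive combination of $|x|^p$ and of functions $|\ip ux|^p$. So $N\in\cN_p$.

On the sphere, $N^{-d}=g(t\xi)$, where $g(z)=(1+z/k)^{-k}$, $k=d/p$ and $t\xi\ge-k/2$. In this range, $0\le g''(z)\le4(1+p)e^{2z_-}$. Taylor's formula and (\ref{pack}) give $\|N^{-d}-1+t\xi\|_2\le Ct^2$. In particular, $\int N^{-d}d\sigma=1+O(t^2)$. So $q=N^{-d}/\int N^{-d}d\sigma$ satisfies
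\begin{equation}\label{taylor}
\|q-1+t\xi\|_2\le Ct^2,\qquad\|q-1\|_2\le Ct .
\end{equation}

Use the coordinates $\theta=x/|x|$ and $v$, the volume of the Euclidean ball of radius $|x|$. Then $dx=dv\,d\sigma$. Let $\tau=C_2t\le1/2$, with $C_2$ chosen below. Take the class densities
$$f_\xi=\exp\{-v/q(\theta)\},\qquad f_*=\exp(-\tau-e^{-\tau}v).$$
Each is proportional to the exponential of minus the $d$-th power of a norm in $\cN_p$, so both are admissible. The second does not depend on $\xi$. With $f_0=e^{-v}$, direct integration gives
\begin{equation}\label{kl}
KL(f_\xi\,\|\,f_0)=\int(q^2-q)\,d\sigma=\|q-1\|_2^2\le Ct^2 .
\end{equation}

\medskip\noindent
{\it Step 3. No decision rule is good for two members.} Let $\xi\ne\xi'$, and let $\Omega$ be the set where $|q-1|\le\tau/5$ and $|q'-1|\le\tau/5$. By (\ref{taylor}), $\sigma(\Omega^c)\le C/C_2^2$. H\"older's inequality, (\ref{pack}) and (\ref{taylor}) give
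\begin{equation}\label{sep}
\|(q-q')1_\Omega\|_2\ge t\{c-C\sigma(\Omega^c)^{1/4}\}-Ct^2\ge ct/2,
\end{equation}
provided $C_2$ is chosen large and then the upper bound on $t$ is chosen small.

For $\theta\in\Omega$ we have $|1/q-1|\le\tau/4$. Since $3\tau/4\le1-e^{-\tau}\le\tau$, it follows that $1/q-e^{-\tau}\in[\tau/2,5\tau/4]$. On the ray through $\theta$,
$$\log(f_\xi/f_*)=(1/q-e^{-\tau})(v_0-v),\qquad v_0=\tau/(1/q-e^{-\tau})\in[4/5,2].$$
Both densities exceed $e^{-3}$ for $v\le2$, so $|f_\xi-f_*|\ge c\tau|v-v_0|$ there. The same holds for $\xi'$, and $|v_0-v_0'|\ge c|q-q'|/\tau$.

The excess risk of a rule is half the integral of $|f_\xi-f_*|$ over the set where it differs from the Bayes rule. The two Bayes rules disagree between $v_0$ and $v_0'$. So, for any rule, the excess risks under $\xi$ and $\xi'$ add up to at least
$$c\int_\Omega\tau|v_0-v_0'|^2d\sigma\ge c\,t^2/\tau\ge c't .$$

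\medskip\noindent
{\it Step 4. Choice of the parameters.} For (i), take
$$m=\min(\lfloor\sqrt{nd}\rfloor,d^{T-1}),\qquad t=c_1\min(1,\sqrt{md/n}),$$
with $c_1$ small. Then (\ref{amp}) holds, since $m^2\le nd$. Let $\xi$ be uniform on the family. By Fano's inequality and (\ref{kl}), any estimate of $\xi$ is wrong with probability at least $1-(Cnt^2+\log2)/\log H\ge1/2$. By Step 3, a rule has excess risk below $c't/2$ for at most one $\xi$. Hence $\cR_n(d,p)\ge c't/4$, which is (i).

For (ii), take $T=4$, $m=d^2$ and $t$ a small constant. The set $\{v\le q(\theta)\}$ is the dilate of $K_N$ with volume one. The uniform density on it has divergence $\int q^2d\sigma/2\le C$ from $f_0$. Since $|q-q'|\le\tau$ on $\Omega$, (\ref{sep}) gives $\rho(N,N')=\|q-q'\|_1\ge ct^2/\tau$, a positive constant. As $\log H\ge cd^3$, Fano's inequality proves (ii). \done

\head{Proof of Theorem 5(iii)}: Constants are again absolute. Let $X\sim P_0$ have density $f_0\propto e^{-|x|^p}$, and let $Y=|\ip{e_1}X|$. Choose $y_0$ to maximize $y^{p/2}P(Y>y)$, and put $\beta=P(Y>y_0)$. Thus
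\begin{equation}\label{tail}
P(Y>ty_0)\le\beta t^{-p/2}\quad\mbox{for all }t>0.
\end{equation}
Integrating this bound gives $E(Y/y_0)^{p/4}\le2\sqrt\beta$. So $y_0\ge\|Y\|_{p/4}/2$ for $p\ge4$.

A coordinate of a uniform unit vector has $L_r$ norm of order $\sqrt{r/d}$, uniformly for $1\le r\le d$. Since $|X|$ is independent of $X/|X|$, we have $\|Y\|_r\le C\sqrt{r/p}\,\|Y\|_{p/4}$ for $1\le r\le p/4$. Markov's inequality gives $\beta\le(C\sqrt{r/p})^r$. Taking $r=cp$ shows that $\beta\le e^{-cp}$ for $p\ge p_0$.

For a unit vector $u$, let $\kappa_u(x)=1-\exp(-|\ip ux/y_0|^p)$. By (\ref{tail}),
$$E\kappa_u(X)\le\int_0^1pt^{p-1}P(Y>ty_0)\,dt\le2\beta .$$
Write $\int\kappa_u(X)\,d\sigma(u)=k(W)$, where $W=p|X|^p/d$. Then $EW=1$ and $EW^2=1+p/d\le2$. The function $k$ is concave and increasing with $k(0)=0$. Hence
$$k(1)(W-W^2/4)\le k(1)\min(1,W)\le k(W)\le k(1)\max(1,W).$$
It follows that $Ek(W)^2\le3k(1)^2\le12\{Ek(W)\}^2\le48\beta^2$.

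Let $m=\lfloor1/(1600\beta)\rfloor$, which is positive for large $p_0$. Draw $u_1,\dots,u_m$ independently from $\sigma$, write $\kappa_j=\kappa_{u_j}$, and define
$$G_j=\Bigl\{x:|\ip{u_j}x|>y_0,\ \sum_{l\ne j}\kappa_l(x)\le0.1\Bigr\}.$$
The first condition implies $\kappa_j>0.6$, so these sets are disjoint. Moreover,
$$EP_0(G_j)\ge\beta-\frac1{0.06}\sum_{l\ne j}E\kappa_j(X)\kappa_l(X)\ge\beta-800m\beta^2\ge\beta/2 .$$
Fix the $u_j$ so that $\sum_jP_0(G_j)\ge m\beta/2$. For $s\in\{0,1\}^m$, let
$$f_s(x)=z_s^{-1}f_0(x)\prod_j\{1-\kappa_j(x)\}^{s_j}\ \propto\ \exp\Bigl(-|x|^p-\sum_js_j|\ip{u_j}x/y_0|^p\Bigr).$$
These densities are admissible, and their normalizing constants satisfy $1\ge z_s\ge1-2m\beta\ge0.99$. On $G_j$ we have $f_s\ge0.9f_0$ if $s_j=0$, and $f_s\le0.4f_0$ if $s_j=1$.

Take $f_s$ and $f_{1-s}$ as the two class densities. On $G_j$ they differ by at least $f_0/2$, and changing $s_j$ reverses the Bayes decision. This change moves each density by at most $2\beta/0.99\le3\beta$ in total variation. If $n\le1/(12\beta)$, it moves the law of the training sample by at most $1/2$. So, for uniform $s$, any classifier differs from the Bayes rule at each $x\in G_j$ with probability at least $1/4$. Its average excess risk is therefore at least
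$$\frac1{16}\sum_jP_0(G_j)\ge\frac{m\beta}{32}\ge c.$$
Since $1/(12\beta)\ge e^{cp}/12$, the result follows after adjusting $c$ and $p_0$. \done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, J., Goyal, N. and Rademacher, L. (2013). Efficient learning of simplices. {\it Proc. COLT}.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. {\it J. Mach. Learn. Res.} 18.

Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. {\it Ann. Math. Statist.} 34.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. {\it IEEE Trans. Inform. Theory} 39.

Borell, C. (1973). Complements of Lyapunov's inequality. {\it Math. Ann.} 205.

Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. {\it Acta Math.} 162.

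Chakraborty, B. and Chaudhuri, P. (1996). On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. {\it Proc. Amer. Math. Soc.} 124.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. {\it Ann. Statist.} 42.

Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer.

Domingo-Enrich, C., Bietti, A., Vanden-Eijnden, E. and Bruna, J. (2021). On energy-based models with overparametrized shallow neural networks. arXiv:2104.07531.

Dutta, S. and Ghosh, A. K. (2016). On affine invariant $L_p$ depth classifiers based on an adaptive choice of $p$. arXiv:1611.05668.

Dutta, S., Ghosh, A. K. and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. {\it Bernoulli} 17.

Frieze, A., Jerrum, M. and Kannan, R. (1996). Learning linear transformations. {\it Proc. FOCS}.

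Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. {\it Scand. J. Statist.} 32.

Goyal, N. and Rademacher, L. (2009). Learning convex bodies is hard. {\it Proc. COLT}.

Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. {\it Math. Oper. Res.} 21.

Klusowski, J. M. and Barron, A. R. (2017). Minimax lower bounds for ridge combinations including neural nets. {\it Proc. ISIT}.

Koldobsky, A. (2005). {\it Fourier Analysis in Convex Geometry}. Amer. Math. Soc.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. {\it Int. Math. Res. Not.}

Leong, O., O'Reilly, E., Soh, Y. S. and Chandrasekaran, V. (2022). Optimal regularization for a data source. arXiv:2212.13597.

Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. {\it J. Amer. Statist. Assoc.} 107.

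Lutwak, E. (1975). Dual mixed volumes. {\it Pacific J. Math.} 58.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} 18.

Xu, M. and Samworth, R. J. (2019). High-dimensional nonparametric density estimation via symmetry and shape constraints. arXiv:1903.06092.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} 13.

Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. {\it Ann. Statist.} 28.

}
\end{document}
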